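# Support + Transitive Closure = Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust logic SBTrust combines belief with a support conditional that rejects cautious monotonicity. We show that SBTrust and the underlying deontic logic $\mathbb F$ lack Craig interpolation, and we determine what it takes to recover it. Among the extensions by belief-free axioms, exactly two are minimal with interpolation: one adds cautious monotonicity, and the other ties all unlikely scenarios. In every extension with interpolation, whatever its connectives, a set of formulas defines a KLM-preferential conditional containing support. Conversely, adding the conditional of the transitive closure of preference is conservative and restores interpolation. Its belief-free fragment is, up to translation, the least extension of support with uniform interpolation. Iterated belief can also supply the missing conditional, with no new law for support alone or for trust alone. Finally, the existence of an interpolant in SBTrust is PSPACE-complete, and coNP-complete without belief.

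## 1 Introduction

*Interpolation* is the property that two conflicting descriptions always disagree on some statement in their common vocabulary. It allows a specification to be assembled from parts. For instance, a marketplace may keep its reputation data and its security policies in separate components, and want to compare them without exposing the private variables of either.

Aldini, Ciabattoni, Pichler and Tagliaferri [1] designed SBTrust to combine such sources of trust. Its statement $\varphi\rightsquigarrow\psi$ says that the most likely $\varphi$-scenarios satisfy $\psi$, and trust is $T_\varphi\psi:=B\varphi\land B(\varphi\rightsquigarrow\psi)$. The logic of $\rightsquigarrow$ is the flat fragment of Åqvist's system $\mathbb F$ [5, 18]. It has the principles of the KLM system $\mathbb P$ [11] except for cautious monotonicity (**CM**), which [1] rejects deliberately.

We show that this rejection obstructs the combination of factors. When a private factor is hidden from a support statement, what remains obeys **CM**. A logic with interpolation has to express that remainder somewhere. It may do so in support itself (Theorem 1), in a new connective (Theorems 2 and 3), or in iterated belief (Theorem 4). If SBTrust is left unchanged, deciding whether a given interpolant exists is no harder than deciding validity (Theorem 5).

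Sect. 2 motivates the principles involved. Syntax and semantics are in Sects. 3 and 4, and the theorems in Sect. 5.

### 1.1 Interpolation for conditionals: state of the art

There are three established responses to a failure of interpolation.

- **Adding axioms.** Maksimova's method identifies the extensions with interpolation by amalgamating their models [9]. Her classification above S4 was recently completed in [20].
- **Adding connectives.** One looks for a least richer language with interpolation, as in [6].
- **Deciding case by case.** Interpolant existence is no harder than validity for finitely axiomatizable extensions of K4.3 [12], but is coNEXPTIME-hard for weak K4 [13].

We pursue all three. The closest earlier results establish interpolation for Lewis's V and several extensions [16], and settle it for a range of basic conditional logics [4]. None of those systems is $\mathbb F$. Gabbay and Schlechta [10] interpolate between the antecedent and the consequent of one conditional, which is a different problem. Our finite constructions are close in spirit to Rozplokhas's small models for Åqvist's logics [19].

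**Example 1.** Let $\boxed{c}$ mean that a vendor is certified and $\boxed{g}$ that she is reliable. A reputation component has the private variable $\boxed{r}$, "top rated". A policy component has the private variable $\boxed{s}$, "flagged by an audit". They report, respectively,
$$\alpha_1=T_{c\lor r}(c\land g),\qquad \alpha_2=T_{c\lor s}(c\land\neg g).$$
The reports are inconsistent (Sect. 2.1), but no statement about $c$ and $g$ reveals this (Example 2).

## 2 Hidden factors

### 2.1 Why a second conditional

The support statements in Example 1 have the form
$$H(\varphi,\psi,\rho):=(\varphi\lor\rho)\rightsquigarrow(\varphi\land\psi).$$
Such statements combine by a version of Adams's quasi-conjunction [2].

**Fact 1.** *Let $\rho=\varphi_1\lor\rho_1\lor\varphi_2\lor\rho_2$. Then $H(\varphi_1,\psi_1,\rho_1)$ and $H(\varphi_2,\psi_2,\rho_2)$ together imply*
$$\rho\rightsquigarrow\big((\varphi_1\lor\varphi_2)\land(\varphi_1\to\psi_1)\land(\varphi_2\to\psi_2)\big).$$

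*Proof.* A most likely $\rho$-state satisfies $\varphi_i\lor\rho_i$ for some $i$. For each such $i$ it is a most likely $(\varphi_i\lor\rho_i)$-state, so it satisfies $\varphi_i\land\psi_i$. For any other $i$ it falsifies $\varphi_i$. ∎

In Example 1 the agent thus believes $(c\lor r\lor s)\rightsquigarrow\bot$, and hence $\neg(c\lor r)$. This contradicts $B(c\lor r)$.

Write $\varphi\mathrel{|\!\sim}\psi$ for "$H(\varphi,\psi,\rho)$ holds for some factor $\rho$". This is what a component could announce while keeping $\rho$ private.

### 2.2 Intuitive properties

Fact 1 suggests that $\mathrel{|\!\sim}$ satisfies all of $\mathbb P$:

- **ID**: $\varphi\mathrel{|\!\sim}\varphi$.
- **LLE/RW**: $(\varphi\mathrel{|\!\sim}\psi)\to(\varphi'\mathrel{|\!\sim}\psi')$, if $\varphi\leftrightarrow\varphi'$ and $\psi\to\psi'$ are tautologies.
- **AND**: $(\varphi\mathrel{|\!\sim}\psi)\land(\varphi\mathrel{|\!\sim}\chi)\to(\varphi\mathrel{|\!\sim}(\psi\land\chi))$.
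- **OR**: $(\varphi\mathrel{|\!\sim}\chi)\land(\psi\mathrel{|\!\sim}\chi)\to((\varphi\lor\psi)\mathrel{|\!\sim}\chi)$.
- **CM**: $(\varphi\mathrel{|\!\sim}\psi)\land(\varphi\mathrel{|\!\sim}\chi)\to((\varphi\land\psi)\mathrel{|\!\sim}\chi)$.

Three further principles connect it with support:

- **INC**: $(\varphi\rightsquigarrow\psi)\to(\varphi\mathrel{|\!\sim}\psi)$.
- **TOP**: $(\top\mathrel{|\!\sim}\psi)\to(\top\rightsquigarrow\psi)$.
- **BOT**: $(\varphi\mathrel{|\!\sim}\bot)\to(\varphi\rightsquigarrow\bot)$.

Instead of adding a connective, one may impose **CM** on $\rightsquigarrow$. One may also impose the following axiom, where $\Box\varphi:=\neg\varphi\rightsquigarrow\bot$:
$$\mathbf{TIE}:\quad(\top\rightsquigarrow\neg\varphi)\land(\varphi\rightsquigarrow\psi)\to\Box(\varphi\to\psi).$$
This is a severe restriction. If defects are unlikely, then under **TIE** a defect supports a refund only if every defect is refunded.

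## 3 A logical framework for combining factors

### 3.1 Syntax and axiomatization

The letters $\varphi,\psi,\chi,\rho$ denote Boolean formulas. Conditionals take Boolean arguments, and substitutions replace variables by Boolean formulas. A formula without $B$ is *flat*. Let $\mathsf S$ be the set of flat theorems of SBTrust.

**Definition 1.** A *support logic* is a set of flat formulas that contains $\mathsf S$ and is closed under modus ponens, substitution and the rule $\mathbf{S5_F}$. This rule infers $\lambda\to\Box\chi$ from $\lambda\to\chi$, where $\lambda$ is a conjunction of possibly negated support statements. The least support logic containing $A$ is $\mathsf S+A$.

The logic $\mathsf S^+$, in the flat language with both conditionals, is the closure under modus ponens of the tautologies, $\mathsf S$, and the eight schemata for $\mathrel{|\!\sim}$ in Sect. 2.2.

For any of these logics $L$, the logic $BL$ is obtained by adding the tautologies and KD4 axioms of the language with $B$, and closing under modus ponens and necessitation for $B$.

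Since the rules for support have flat conclusions, $B\mathsf S$ is SBTrust. We put $\mathrm{SBTrust}^+:=B\mathsf S^+$.

**Definition 2.** A *separator* for $\alpha_1,\alpha_2$ is a formula $\theta$ in their shared variables with $\vdash\alpha_1\to\theta$ and $\vdash\alpha_2\to\neg\theta$. A logic has

- *(Craig) interpolation* if every inconsistent pair has a separator;
- *binary interpolation* if this holds for pairs sharing at most two variables;
- *uniform interpolation* if, for every $\alpha$ and every subset $\sigma$ of its variables, some consequence of $\alpha$ over $\sigma$ implies all consequences that share with $\alpha$ only variables in $\sigma$.

If each finite vocabulary has finitely many inequivalent formulas, interpolation gives uniform interpolation: conjoin all consequences over $\sigma$. Erasing $B$ maps $BL$ into $L$, so binary interpolation passes from $BL$ to $L$.

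## 4 Semantics

A *Trust model* is a serial, transitive Kripke model whose states are partitioned into cells, each with a preference relation. A state is maximal in a set if no member of the set is strictly preferred to it. Every Boolean formula satisfied in a cell must have a maximal state there. The statement $\varphi\rightsquigarrow\psi$ holds at a state if the maximal $\varphi$-states of its cell satisfy $\psi$.

We use the following published results.

- SBTrust is sound and complete for Trust models, and $\mathsf S$ is the flat fragment of $\mathbb F$ [1, Theorems 3–5]. The logic $\mathbb F$ is sound and complete for single cells, with nesting allowed [18].
- KD4 has Craig interpolation [7], and its satisfiability problem is PSPACE-complete [14, 17].

**Example 2 (Ex. 1 continued).** Take one cell $\{t,t',u,v\}$ in which every state sees only $u$. Let $c$ hold at $u,v$, let $g$ hold at $u$, and let $r,s$ hold at $t'$. Put $t$ strictly above the other states. Adding just $u>t'$ and $t'>v$ gives a model of $\alpha_1$. Adding instead $v>t'$ and $t'>u$ gives a model of $\alpha_2$.

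A set defined from $c,g$ either contains $t$, which is then its only maximal state, or lies within $\{u,v\}$, in which case all its states are maximal. So the two models agree on all formulas in $c,g$. There is no separator, and SBTrust lacks interpolation.

It is convenient to keep only the choice of maximal states, as in [15].

**Definition 3.** A *frame* is a finite nonempty set $W$ with a map $C:2^W\to2^W$ such that

- (F1) $C(X)\subseteq X$;
- (F2) $C(X)\ne\emptyset$ if $X\neq\emptyset$;
- (F3) $C(Y)\cap X\subseteq C(X)$ if $X\subseteq Y$.

It is *cumulative* if also

- (F4) $C(X)\subseteq C(Y)$ if $C(Y)\subseteq X\subseteq Y$.

A *double frame* $(W,C,D)$ consists of a frame $(W,C)$ and a cumulative frame $(W,D)$, with $D(X)\subseteq C(X)$ for all $X$ and $D(W)=C(W)$.

A *model* adds a valuation and a designated point. There, $\varphi\rightsquigarrow\psi$ means $C(\|\varphi\|)\subseteq\|\psi\|$, and $\mathrel{|\!\sim}$ is read in the same way with $D$. A frame validates **CM** iff it is cumulative. It validates **TIE** iff $C(X)=X$ for all $X$ disjoint from $C(W)$. The *frames of* a support logic are those validating it, and the frames of $\mathsf S^+$ are the double frames.

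A *morphism* $f:(W,C)\to(W',C')$ is a surjection with $C'(X)=f(C(f^{-1}X))$, and likewise for $D$. Every surjection defines such an image. Images preserve validity and the conditions of Definition 3.

For a finite set $\sigma$ of variables, the *$\sigma$-profile* of a model is its image under the map sending each point to its $\sigma$-valuation. It satisfies the same $\sigma$-formulas. There are finitely many $\sigma$-profiles, and each profile $m$ is characterized by a formula $\delta_m=\lambda_m\land\chi_w$. Here $\chi_w$ describes the designated valuation, and $\lambda_m$ records which conditionals between sets of $\sigma$-valuations are true and which are false.

An *enumeration* of $C$ is a listing $x_1,\dots,x_n$ of $W$ with $x_j\in C(\{x_j,\dots,x_n\})$ for all $j$. By (F3), this says that the first element of each nonempty $X$ lies in $C(X)$. By (F2), any initial segment built in this way can be completed. Part (b) below is due to Aizerman and Malishevski [3].

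**Lemma 1.** *(a) Let $C$ be cumulative and $x\in C(X)$. An initial segment avoiding $X$ can be continued with elements outside $X$, followed by $x$.*

*(b) For a nonempty set $O$ of listings of $W$, let $C_O(X)$ collect the first elements of $X$ in these listings. Then $(W,C_O)$ is a cumulative frame. If $C$ is cumulative and $O$ is the set of its enumerations, then $C=C_O$.*

*Proof.* (a) Let $Y\supseteq X$ be the unlisted part. While $C(Y)\not\subseteq X$, append an element of $C(Y)\setminus X$. When this stops, (F4) gives $x\in C(Y)$.

(b) Conditions (F1)–(F3) are immediate. If $C_O(Y)\subseteq X\subseteq Y$, then $X$ and $Y$ have the same first element in each listing, which gives (F4). The last claim follows from (a). ∎

A finite acyclic relation gives a double frame: $C$ selects the maximal elements for the relation, and $D$ those for its transitive closure. The next three lemmas are proved in the appendix.

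**Lemma 2.** *Every frame expands to a double frame. Every double frame is an image of the double frame of a finite acyclic relation.*

**Lemma 3.** *Every support logic, and also $\mathsf S^+$, is sound and complete for its frames.*

Fix one of these logics $L$. Let $\sigma_i$ be the set of variables of $\alpha_i$, and let $\sigma_0=\sigma_1\cap\sigma_2$. A *match* is a pair of profiles over $\sigma_1$ and $\sigma_2$, on frames of $L$, with the same $\sigma_0$-profile. We evaluate $\alpha_i$ on the $i$-th component.

**Lemma 4.** *(a) Flat formulas $\alpha_1,\alpha_2$ have no separator in $L$ iff some match satisfies them.*

*(b) Formulas $\alpha_1,\alpha_2$ have no separator in $BL$ iff they hold at a world of a serial, transitive Kripke frame whose worlds are labelled by matches.*

Taking $\alpha_2=\top$ shows that $BL$ is complete for such Kripke frames labelled by models. Moreover, if both components of each match are profiles of a single model on a frame of $L$, then $L$ and $BL$ have interpolation.

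## 5 Interpolation and complexity

### 5.1 Adding axioms for support

**Theorem 1.** *Let $L$ be a support logic. If $L$ or $BL$ has binary interpolation, then $L$ contains **CM** or **TIE**. For $L=\mathsf S+\mathbf{CM}$ and $L=\mathsf S+\mathbf{TIE}$, both $L$ and $BL$ have interpolation. These two logics are incomparable.*

For the first claim, assume throughout Lemmas 5–7 that $L$ has binary interpolation and that all frames are frames of $L$.

Call a set *unlikely* if it is nonempty and disjoint from $C(W)$. For disjoint $a,v$ write

- $a\succ v$ if $C(a\cup v)\subseteq a$;
- $a\gg v$ if $a\succ v'$ for some $v'\supseteq v$ disjoint from $a$;
- $a\triangleright v$ if $C(W\setminus a)$ meets $v$.

By (F3), the following hold whenever the arguments remain disjoint.

- (D1) The relation $\succ$ survives enlarging its left argument. The relation $\gg$ survives this and also shrinking its right argument. The relation $\triangleright$ survives enlarging either argument.
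- (D2) If $a\gg v$ and $v\ne\emptyset$, then $v$ is unlikely.

We also have:

- (D3) No nonempty $u,v$ satisfy both $u\gg v$ and $v\gg u$.

Otherwise there are $X,Y\supseteq u\cup v$ with $C(X)\subseteq u$ and $C(Y)\subseteq v$. A point of $C(X\cup Y)$ lies in $C(X)\cup C(Y)\subseteq X\cap Y$. By (F3) it then lies in $C(X)\cap C(Y)=\emptyset$, contradicting (F2).

A frame in which $\gg$ implies $\succ$ is cumulative. Indeed, $C(Y)\subseteq X\subseteq Y$ gives $C(Y)\gg X\setminus C(Y)$, and so $C(X)\subseteq C(Y)$.

**Remark 1.** Reading a conditional as a comparison of disjoint sets is familiar from plausibility measures [8]. Since these measures are monotone, $\gg$ implies $\succ$ for them by definition. The non-cumulative frames, which are the ones at issue here, thus have no plausibility representation.

The *type* of a disjoint pair $(a,v)$ is the image frame on the nonempty blocks among $a$, $v$ and $W\setminus(a\cup v)$, with the blocks labelled by their roles. A *refinement* of $M$ is a frame with a morphism onto $M$, and we identify sets with their preimages. Refinement leaves $\succ$, $\triangleright$ and unlikeliness unchanged, and preserves $\gg$.

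**Lemma 5.** *If $(a,v)$ in $M$ and $(a',v')$ in $M'$ have the same type, then $M$ and $M'$ have a common refinement in which $a=a'$ and $v=v'$.*

*Proof.* Let two shared variables denote the two pairs, and name each point of each frame by a private variable. Designate points in corresponding blocks. The resulting profiles form a match, so their characteristic formulas have no separator. By binary interpolation and Lemma 3, these formulas have a common model. Its frame is the required refinement. ∎

All pairs $(v,\emptyset)$ with $v$ unlikely have the same type. Hence any configuration around one unlikely set can be reproduced around any other, after refining.

**Lemma 6.** *If $u,v$ are unlikely and $u\gg v$, then $u\succ v$.*

*Proof.* Call a counterexample a *gap*. For a gap, $C(u\cup v)$ meets $v$, and by (D3) it meets $u$. Its type is therefore determined by the truth values of $u\triangleright v$ and $v\triangleright u$.

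These two values must differ. Otherwise $(u,v)$ and $(v,u)$ have the same type, and Lemma 5 gives a frame with $u\gg v\gg u$, against (D3).

Now suppose that a gap $(u,v)$ exists. Then some unlikely set is a disjoint union of two unlikely sets related by $\triangleright$. After refining, every unlikely set splits in this way. Split $v$, and then split both parts, to obtain
$$v=y_1\cup z_1\cup y_2\cup z_2,\qquad y_1\triangleright z_1,\quad y_2\triangleright z_2.$$
Put $v_1=y_1\cup z_2$ and $v_2=y_2\cup z_1$. By (D1), $v_1\triangleright v_2$ and $v_2\triangleright v_1$.

The set $C(u\cup v)$ meets $v_1$ or $v_2$, say $v_2$. Then $(u\cup v_1,v_2)$ is a gap by (D1), and $\triangleright$ holds for it in both directions. This is a contradiction. ∎

**Lemma 7.** *Suppose that $L$ does not contain **TIE**. If $a\succ v$ and $v\neq\emptyset$, then in some refinement there is an unlikely $n\subseteq a$ with $n\succ v$.*

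*Proof.* Some frame has an unlikely $X$ with $C(X)\ne X$. There $C(X)\succ X\setminus C(X)$, and both sets are unlikely. Lemma 5 therefore gives:

(∗) For every unlikely $y$, some refinement has an unlikely $n$ with $n\succ y$.

If $a$ is unlikely, take $n=a$. Otherwise $a$ meets $C(W)$. Put $o=W\setminus(a\cup v)$.

Suppose first that $o$ misses $C(W)$. Then $v\cup o$ is unlikely, and (∗) gives an unlikely $n\succ v\cup o$. Necessarily $n\subseteq a$, and $n\succ v$ by Lemma 6.

Suppose now that $o$ meets $C(W)$. The type of $(a,v)$ is then determined by whether $o\succ v$. By Lemma 5, it suffices to find some pair $(a',v)$ of that type such that $a'$ contains an unlikely $n\succ v$. Write $o'$ for its third block.

- If $o\not\succ v$, take $n\succ v$ by (∗). Put $a'=a\cup n$ and $o'=o\setminus n$. By (D1), $a'\succ v$ and $o'\not\succ v$.
- If $o\succ v$, use (∗) twice to get unlikely sets $m\succ v$ and $n\succ m\cup v$. By Lemma 6, $n\succ v$. Put $a'=(a\setminus m)\cup n$ and $o'=(o\setminus n)\cup m$. By (D1), $a'\succ v$ and $o'\succ v$.

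Only unlikely sets were moved, so $a'$ and $o'$ still meet $C(W)$. The type is unchanged. ∎

For the positive claims we amalgamate frames. Given morphisms $f_i:(W_i,C_i)\to(W_0,C_0)$ for $i=1,2$, let
$$W=\{(x,y)\in W_1\times W_2: f_1x=f_2y\},$$
with projections $\pi_i$. For $X\subseteq W$ put $X^i=\{x\in W_i:\pi_i^{-1}(x)\subseteq X\}$ and
$$C(X)=\{w\in X:\text{ for }i=1,2,\ \pi_iw\in X^i\text{ implies }\pi_iw\in C_i(X^i)\}.$$

**Lemma 8.** *(a) $C$ satisfies (F1) and (F3), and $\pi_iC(\pi_i^{-1}A)=C_i(A)$ for all $A\subseteq W_i$.*

*(b) If $C_1,C_2$ validate **TIE**, then $(W,C)$ is a frame validating **TIE**.*

*(c) If the $f_i$ are morphisms of double frames, then $(W,C)$ expands to a double frame for which the $\pi_i$ are morphisms. Its component $D$ depends only on the $D_i$ and the $f_i$.*

*Proof.* (a) (F1) is clear, and (F3) follows since $X\subseteq Y$ implies $X^i\subseteq Y^i$. By symmetry take $X=\pi_1^{-1}A$. Then $X^1=A$, so $\pi_1C(X)\subseteq C_1(A)$. Also $X^2=f_2^{-1}A_0$, where $A_0=\{z:f_1^{-1}(z)\subseteq A\}$.

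Let $x\in C_1(A)$. If $f_1x\notin A_0$, choose any $y$ over $f_1x$. Otherwise $x\in C_1(f_1^{-1}A_0)$ by (F3), so $f_1x\in C_0(A_0)$, and we can choose $y\in C_2(X^2)$ over $f_1x$. In both cases $(x,y)\in C(X)$.

(b) If $X$ meets $C(W)$, then $C(X)\ne\emptyset$ by (F3). Otherwise $X^i$ misses $C_i(W_i)=\pi_iC(W)$. Then $C_i(X^i)=X^i$ for both $i$, and so $C(X)=X$.

(c) A listing induces a listing of any image, by order of first occurrence. Call a listing of $W$ *good* if it induces enumerations of $D_1$ and $D_2$. We show that every enumeration $e_1$ of $D_1$ is induced by a good listing. The same then holds for $D_2$ by symmetry.

The listing $z_1,\dots,z_m$ induced by $e_1$ is an enumeration of $D_0$. Choose $y_j\in D_2(f_2^{-1}\{z_j,\dots,z_m\})$ over $z_j$. Repeated use of Lemma 1(a) gives an enumeration $e_2$ of $D_2$ that induces $z_1,\dots,z_m$ and has $y_j$ as its first point over $z_j$. Let $x_j$ be the first point of $e_1$ over $z_j$. For $j=1,\dots,m$, list

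1. the pair $(x_j,y_j)$;
2. in the order of $e_1$, for each $x$ strictly between $x_j$ and $x_{j+1}$, the pair $(x,y_k)$ with $z_k=f_1x$;
3. in the order of $e_2$, for each $y$ strictly between $y_j$ and $y_{j+1}$, the pair $(x_k,y)$ with $z_k=f_2y$.

For $j=m$, go to the ends of $e_1$ and $e_2$. Then append the remaining pairs. Since always $k\le j$, this listing induces $e_1$ and $e_2$.

Let $D=C_O$, where $O$ is the set of good listings. By Lemma 1(b), $D$ is cumulative and projects to each $D_i$. If $w$ is first in $X$ in a good listing and $\pi_iw\in X^i$, then $w$ is first in $\pi_i^{-1}X^i$. Hence $\pi_iw\in D_i(X^i)\subseteq C_i(X^i)$. This proves $D(X)\subseteq C(X)$, and with it (F2) for $C$.

Finally, if $w\in C(W)$, then $\pi_iw\in D_i(W_i)$ for both $i$. By (F3), moving $w$ to the front keeps a listing good. Thus $D(W)=C(W)$. ∎

*Proof of Theorem 1.* We may assume that $L$ itself has binary interpolation. Suppose it does not contain **TIE**. Let $a\gg v\ne\emptyset$ in a frame of $L$, say $a\succ v'\supseteq v$. After refining, Lemma 7 gives an unlikely $n\subseteq a$ with $n\succ v'$. Then $n\succ v$ by Lemma 6, and $a\succ v$ by (D1). This also holds in the original frame. So all frames of $L$ are cumulative, and $L$ contains **CM** by Lemma 3.

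For the positive claims, apply Lemma 8 to a match over its $\sigma_0$-profile. The two valuations and designated points lift to $W$. For **TIE** use (b). For **CM** apply (c) to the double frames $(W_i,C_i,C_i)$ and keep $(W,D)$. Lemma 4 gives interpolation.

A three-element chain validates **CM** but not **TIE**. The three-element frame with $C(W)$ a singleton and $C(X)=X$ otherwise validates **TIE** but not **CM**. ∎

**Corollary 1.** *The only logic with interpolation between $\mathbb F$ and $\mathbb F+\mathbf{CM}$ is $\mathbb F+\mathbf{CM}$. In particular, $\mathbb F$ lacks interpolation.*

*Proof.* Modal formulas of $\mathbb F$ have the same truth value at all states. Splitting cases on nested ones makes every formula equivalent to a flat one in the same variables. For the same reason, necessitation yields $\mathbf{S5_F}$. So the flat part of an axiomatic extension is a support logic that determines the extension, and one has interpolation iff the other does. Cumulative frames validate $\mathbb F+\mathbf{CM}$, so its flat part is $\mathsf S+\mathbf{CM}$, which omits **TIE**. Apply Theorem 1. ∎

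### 5.2 Adding connectives

A *host* is a set of formulas, in any extension of the flat language by finitary connectives, that contains the tautologies and $\mathsf S$ and is closed under modus ponens and substitution. No semantics is assumed. We write $\Gamma\vdash\gamma$ if the host proves that a finite conjunction from $\Gamma$ implies $\gamma$.

Let $\Theta(p,q)$ be the set of consequences of $H(p,q,r)$ in the variables $p,q$.

**Theorem 2.** *In a host with binary interpolation, the eight schemata for $\mathrel{|\!\sim}$ hold when $\varphi\mathrel{|\!\sim}\psi$ is read as the set $\Theta(\varphi,\psi)$: each formula of the conclusion follows from the union of the premises. If the host has uniform interpolation, then $\Theta$ is equivalent to one formula, and replacing $\mathrel{|\!\sim}$ by it translates $\mathsf S^+$ into the host.*

*Proof.* We show that $\Theta$ behaves as an existential quantifier over $r$:

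1. $H(\varphi,\psi,\rho)$ implies every member of $\Theta(\varphi,\psi)$.
2. If $H(\varphi,\psi,r)\vdash\gamma$ and $r$ does not occur in $\varphi,\psi,\gamma$, then $\Theta(\varphi,\psi)\vdash\gamma$.

Claim 1 is substitution. For Claim 2, take $p,q$ fresh and put $E=\Box(p\leftrightarrow\varphi)\land\Box(q\leftrightarrow\psi)$. In $\mathsf S$, the formulas $E$ and $H(p,q,r)$ imply $H(\varphi,\psi,r)$. So $H(p,q,r)\vdash E\to\gamma$, and the two sides share only $p,q$. Interpolation gives $\theta\in\Theta(p,q)$ with $\theta\vdash E\to\gamma$. Substituting $\varphi,\psi$ for $p,q$ turns $E$ into a theorem.

By Claim 2, we may replace the premises $\Theta(\varphi_i,\psi_i)$, one at a time, by $H(\varphi_i,\psi_i,r_i)$ with distinct fresh $r_i$. By Claim 1, any witness $\rho$ then suffices for the conclusion.

Fact 1 supplies the witness for **AND** and **CM** (take $\varphi_1=\varphi_2$) and for **OR** (take $\psi_1=\psi_2$). For **ID** and **INC** use $\bot$, and for **LLE/RW** keep the witness. For **TOP** and **BOT**, note that $H(\top,\psi,r)$ implies $\top\rightsquigarrow\psi$ and that $H(\varphi,\bot,r)$ implies $\varphi\rightsquigarrow\bot$.

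A uniform interpolant of $H(p,q,r)$ over $\{p,q\}$ is equivalent to $\Theta$, which gives the last claim. ∎

These necessary laws are also sufficient.

**Theorem 3.** *(a) $\mathrm{SBTrust}^+$ is sound and complete for Trust models with finite acyclic cells, where $\mathrel{|\!\sim}$ is the conditional of the transitive closure of strict preference. It is conservative over SBTrust.*

*(b) $\mathrm{SBTrust}^+$ has interpolation, and $\mathsf S^+$ has uniform interpolation.*

*(c) $\mathsf S^+$ consists exactly of the flat formulas whose translation is provable in every host with uniform interpolation.*

*Proof.* (a) Each such cell gives a double frame, which proves soundness. A consistent formula holds in a labelled Kripke frame by Lemma 4. Using Lemma 2, replace each world by a finite acyclic cell with a designated state. Relate the designated states as the worlds were related, and let every other state see only itself. This is the required Trust model. For conservativity, take a labelled model of an SBTrust-consistent formula and expand each label by Lemma 2.

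(b) Apply Lemmas 4 and 8(c). There are finitely many profiles over each finite vocabulary, so interpolation for $\mathsf S^+$ is uniform.

(c) One inclusion is Theorem 2. For the other, it suffices to show that in the host $\mathsf S^+$ the set $\Theta(p,q)$ is equivalent to $p\mathrel{|\!\sim}q$. This formula follows from $H(p,q,r)$ by **INC**, **CM** and **LLE/RW**.

Conversely, let $p\mathrel{|\!\sim}q$ hold in a finite acyclic model. Make $r$ true exactly at the states lying below a $p$-state in the transitive closure. Every $r$-state is directly below a $(p\lor r)$-state. A maximal $(p\lor r)$-state is therefore a $p$-state below no other $p$-state, and it satisfies $q$. So $H(p,q,r)$ holds, and hence so does $\Theta(p,q)$, which does not mention $r$. Lemmas 2 and 3 finish the proof. ∎

### 5.3 Letting belief supply the conditional

Theorem 1 concerns belief-free axioms. This restriction is essential, because iterated belief can store a cumulative conditional.

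**Theorem 4.** *SBTrust has an axiomatic extension in its own language that has uniform interpolation, yet proves no new flat formula and no new Boolean combination of trust statements.*

*Proof.* A *layered model* consists of two double frames $(W,C,D)$ and $(W,C',D)$, a nonempty $K\subseteq W$, a point $w$ and a valuation. It defines a labelled Kripke frame with

- a root labelled $(C,w)$;
- for each $k\in K$, a world $k'$ labelled $(C',k)$ and a world $k''$ labelled $(D,k)$.

The root sees all other worlds, and these see exactly the doubly primed worlds. Let $L^*$ be the set of formulas true at all roots. It contains SBTrust and is closed under modus ponens and substitution.

The worlds $k'$ and $k''$ are bisimilar to the roots obtained by taking the point $k$ and replacing $(C,C',D)$ by $(C',D,D)$ and $(D,D,D)$, respectively. So $L^*$ is closed under necessitation. By Lemma 2 every frame occurs as $C$. The flat part of $L^*$ is thus $\mathsf S$, which also gives closure under the rules for support.

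At the root, $B\varphi$ says that $K\subseteq\|\varphi\|$. The formulas $B(\varphi\rightsquigarrow\psi)$ and $BB(\varphi\rightsquigarrow\psi)$ express the conditionals of $C'$ and $D$.

Take a state $s$ of a Trust model and a finite $\sigma$. Let $(W_j,C_j)$ be the frames on $\sigma$-valuations induced by the cells containing a successor of $s$. Put
$$W=\bigcup_jW_j,\qquad C(X)=C'(X)=\bigcup_jC_j(X\cap W_j).$$
This is a frame. Choose $D$ by Lemma 2, and let $K$ consist of the valuations of the successors of $s$. The root agrees with $s$ on all trust statements over $\sigma$. Hence $L^*$ proves no new Boolean combination of them.

The $\sigma$-theory of a root determines, and is determined by, the $\sigma$-profile of the whole layered model, in which $K$ is replaced by its image. There are finitely many such profiles. Two layered profiles that agree on their shared variables are amalgamated by using Lemma 8(c) for both $C$ and $C'$, with the same $D$, and putting $K=W\cap(K_1\times K_2)$. This set projects onto each $K_i$, since $K_1$ and $K_2$ have the same image. The argument for Lemma 4(a) now gives interpolation, and finiteness makes it uniform. ∎

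**Remark 2.** The logic $L^*$ does prove new mixed formulas, such as $(\top\rightsquigarrow\psi)\leftrightarrow B(\top\rightsquigarrow\psi)$. It limits how far the agent may be misinformed, whereas $\mathrm{SBTrust}^+$ does not.

### 5.4 Deciding whether an interpolant exists

A *literal* is a variable, a support statement, or the negation of either. The following lemma is proved in the appendix.

**Lemma 9.** *Given finite vocabularies $\sigma_1,\sigma_2$ and finite sets $\Gamma_1,\Gamma_2$ of literals over them, it is in NP to decide whether some match for $\mathsf S$ satisfies $\Gamma_1,\Gamma_2$.*

**Theorem 5.** *Deciding whether two formulas have a separator is coNP-complete for $\mathsf S$ and PSPACE-complete for SBTrust.*

*Proof.* Treat the support statements in $\alpha_1,\alpha_2$ as additional variables. Call a truth assignment *admissible* if a match realizes it. Admissibility is in NP by Lemma 9. By Lemma 4(a), flat formulas have no separator iff some admissible assignment satisfies both. This gives the coNP bound.

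By the Cook–Levin theorem, one can compute in polynomial time a Boolean formula $\eta$, with auxiliary variables, whose models restrict to exactly the admissible assignments. By Lemma 4(b) and transitivity, there is no separator in SBTrust iff $\alpha_1\land\alpha_2\land\eta\land B\eta$ is KD4-satisfiable. This gives the PSPACE bound.

The pair $\alpha,\top$ has a separator iff $\alpha$ is inconsistent. Using singleton cells, hardness is therefore inherited from classical logic and from KD4. ∎

## 6 Conclusions and Future Works

Support can do without cautious monotonicity, but every extension of it with interpolation defines, by a set of formulas, a conditional that obeys the principle. With belief-free axioms only, support itself must obey it, unless all unlikely scenarios are tied. Adding the transitive-closure conditional avoids both costs and leaves the theorems in the original language unchanged.

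We have identified the two minimal support logics with interpolation, and have not classified all those above $\mathsf S+\mathbf{TIE}$. Two further questions are the size of separators and the extension of Theorem 4 to several agents.

## A Technical appendix: proofs of results

*Proof of Lemma 2.* Given $(W,C)$, let $D=C_O$ for the set $O$ of its enumerations. Every point of $C(W)$ begins an enumeration, so $(W,C,D)$ is a double frame.

Now let $(W,C,D)$ be any double frame. Take three kinds of states, each mapped to its component $x\in W$.

1. For each enumeration $e$ of $D$, the state $(x,e)$ lies below those $(y,e)$ with $y$ earlier in $e$.
2. The state $x^*$ lies below all states of the first kind.
3. For $x\in C(X)$ and $X\ne W$, the state $(x,X)$ lies below exactly those $y^*$ with $y\notin X$.

This relation is finite and acyclic. Consider the states over $A\subseteq W$. The maximal ones of the first kind map onto $D(A)$, by Lemma 1. None of the second kind is maximal. A state $(x,X)$ is maximal iff $A\subseteq X$. By (F3), the maximal states of the third kind map onto $C(A)$ if $A\ne W$. If $A=W$ there are none, but then $D(A)=C(A)$. So the maximal states always map onto $C(A)$.

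In the transitive closure, every state of the second or third kind lies below all states of the first kind. The maximal states over $A$ then map onto $D(A)$. ∎

*Proof of Lemma 3.* By Lemma 2 and the soundness of SBTrust, all frames validate $\mathsf S$. Conversely, a cell of a Trust model induces a frame on the $\sigma$-valuations it realizes. So $\mathsf S$ is complete for frames.

Let $L$ be a support logic and let $\gamma\notin L$ have variables $\sigma$. In $\mathsf S$, the formula $\neg\gamma$ is equivalent to the disjunction of the $\delta_m$ over the profiles refuting $\gamma$. Choose such an $m$ with $\neg\delta_m\notin L$.

Suppose that the frame of $m$ refutes a member of $L$ at a point $x$. All its subsets are definable, so some $\sigma$-formula in $L$ is false at $x$ under the valuation of $m$. Hence $L$ proves $\lambda_m\to\neg\chi_x$, and by $\mathbf{S5_F}$ it proves $\lambda_m\to\Box\neg\chi_x$. But $\mathsf S$ proves $\lambda_m\to\neg\Box\neg\chi_x$. So $\neg\delta_m\in L$, a contradiction. Thus $\gamma$ fails on a frame of $L$.

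The axioms of $\mathsf S^+$ hold in double frames by Definition 3. For completeness, take a maximal consistent set $\Gamma$ of flat $\sigma$-formulas. Its $\mathrel{|\!\sim}$-free part is the theory of a profile with frame $(W,C)$. Identify Boolean formulas with sets of $\sigma$-valuations, and put
$$D(X)=\bigcap\{Y:(X\mathrel{|\!\sim}Y)\in\Gamma\}.$$
By **ID**, **AND** and **LLE/RW**, we have $D(X)\subseteq X$, and $(X\mathrel{|\!\sim}Y)\in\Gamma$ iff $D(X)\subseteq Y$. For $X\subseteq Y$, applying **OR** to $X$ and $Y\setminus X$ gives $D(Y)\subseteq D(X)\cup(Y\setminus X)$, which is (F3). The axiom **CM** gives (F4).

By **INC**, $D(X)\subseteq C(X\cap W)$, so $D(X)=D(X\cap W)$ by (F3) and (F4). Finally, **BOT** gives (F2) on subsets of $W$, and **TOP** gives $D(W)=C(W)$. So $(W,C,D)$ carries a model of $\Gamma$. ∎

*Proof of Lemma 4.* The components of a match agree on all flat $\sigma_0$-formulas. In a Kripke frame labelled by matches, they therefore agree on all $\sigma_0$-formulas. By soundness, the structures in (a) and (b) exclude a separator. It remains to prove the converses.

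(a) Suppose that no match satisfies $\alpha_1,\alpha_2$. Take the disjunction of the $\delta_m$, where $m$ ranges over the $\sigma_0$-profiles of the models of $\alpha_1$ on frames of $L$. By Lemma 3 it is a separator.

(b) For $i=0,1,2$, introduce a fresh variable $q^i_m$ for each $\sigma_i$-profile $m$ on a frame of $L$. For $i=1,2$, let $\epsilon_i$ say that exactly one $q^i_m$ is true, and that $q^0_n$ is true exactly when $n$ is the $\sigma_0$-profile of that $m$. Obtain $\alpha_i'$ by replacing each maximal flat subformula of $\alpha_i$ by the disjunction of the $q^i_m$ whose profiles satisfy it.

If the two formulas $\alpha_i'\land\epsilon_i\land B\epsilon_i$ hold together in a KD4 model, its generated submodel is the required labelled frame. Otherwise they have a KD4 separator in the variables $q^0_n$. Substitute $\delta_m$ for each $q^i_m$. By Lemma 3, $\epsilon_i$ becomes a theorem and $\alpha_i'$ becomes equivalent to $\alpha_i$. We obtain a separator in $BL$. ∎

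*Proof of Lemma 9.* A *weak model* is defined like a model, except that (F2) is required only for sets definable over $\sigma_1$ alone or over $\sigma_2$ alone. Its two profiles form a match. By Lemma 8(a), every match arises in this way. So we must decide whether $\Gamma=\Gamma_1\cup\Gamma_2$ has a weak model.

A *certificate* consists of a set $W'$ with a valuation and a designated point, together with pairs $(x,P)$ where $x\in W'$ and $P\subseteq W'$. It defines
$$C'(X)=\{x\in X:P\cap X=\emptyset\text{ for some pair }(x,P)\},$$
which satisfies (F1) and (F3). Literals can be checked in polynomial time.

To check (F2) for $\sigma_i$-definable sets, start with $X=W'$. As long as $C'(X)\neq\emptyset$, delete from $X$ the $\sigma_i$-class of a point of $C'(X)$. The condition holds iff this process empties $X$. For sufficiency, apply (F3) at the first deleted class contained in a given definable set.

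It remains to extract a small certificate from a weak model $(W,C)$ of $\Gamma$. Let $\mathcal A$ consist of the nonempty truth sets of the antecedents in $\Gamma$. Call $(x,P)$ *safe* if $x\in C(A)$ whenever $x\in A\in\mathcal A$ and $A\cap P=\emptyset$. A certificate on $W'\subseteq W$ with only safe pairs preserves all positive support statements of $\Gamma$. We choose three kinds of pairs.

1. For each $\neg(\varphi\rightsquigarrow\psi)\in\Gamma$, take $x\in C(\|\varphi\|)\setminus\|\psi\|$. Let $P$ contain one point from each nonempty $A\setminus\|\varphi\|$ with $A\in\mathcal A$. This pair is safe by (F3), and it witnesses the literal.
2. For each $i$, run the deletion process on $(W,C)$. It gives $\sigma_i$-classes $F_1,F_2,\dots$ and points $x_j\in F_j\cap C(F_j\cup F_{j+1}\cup\cdots)$. For $A\in\mathcal A$, let $j(A)$ be the least $j$ with $F_j\cap A\ne\emptyset$, and pick $e_A\in F_{j(A)}\cap A$. Take the pairs $(x_{j(A)},\{e_{A'}:j(A')<j(A)\})$. They are safe by (F3).
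3. Let $W'$ consist of the designated point, all the $e_A$, and all points in the pairs above. For each $i$ and each $x\in W'$, take $(x,\{e_A:A\in\mathcal A\})$. This pair is vacuously safe.

Let $X\subseteq W'$ be nonempty and $\sigma_i$-definable. If it contains no $e_A$, a pair of the third kind shows that $C'(X)\ne\emptyset$. Otherwise choose $e_A\in X$ with $j(A)$ least. The point $x_{j(A)}$ is in the same $\sigma_i$-class as $e_A$, so it lies in $X$, and its pair puts it in $C'(X)$.

The certificate thus defines a weak model of $\Gamma$, with a number of points and pairs at most quadratic in $|\Gamma|$. ∎
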